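# Functional Multi-Target Detection with Spectral Gaps: Sharp Thresholds for Polyspectrum Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Little, Sanz-Alonso, Sweeney and Yang recover a compactly supported signal on $\mathbb R^d$ from many unknown noisy translates by inverting an estimated bispectrum. Their polynomial rate assumes $|f^{\rm ft}(\omega)|\asymp(1+|\omega|)^{-\beta}$ at every frequency. We keep the upper bound, with $s=\beta-d/2\ge1$, and require the lower bound only on a fraction $\mu$ of each segment starting at the origin. The two implied constants are taken sufficiently far apart.

For $0<\mu<1$, inversion of the order-$n$ polyspectrum, $n\ge3$, is Hölder stable exactly when $n\ge m:=1+\lceil1/\mu\rceil$. Thus the bispectrum needs exactly half of the frequencies. We determine the modulus of continuity up to constants for every $\mu\in[0,1]$. At $\mu=1$ this shows that their inversion exponent is optimal.

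For $N$ well-separated copies at a small fixed density, in Gaussian noise of level $\sigma\ge1$ with a bounded and sufficiently slowly decaying spectrum, the thresholds bind all estimators. The minimax error is at least of order $(\log N)^{-s}$ when $N\le\sigma^{2m}$, and is polynomially small when $N\ge\sigma^{2m+\delta}$. For $\mu=0$ and fixed $\sigma$, the minimax rate is $(\log N)^{-s-1/2}(\log\log N)^{-s+1/2}$.

## 1. Introduction

In multi-target detection (MTD), one large measurement contains many copies of a signal, and the noise is too strong for the copies to be located. We work in the functional model of Little, Sanz-Alonso, Sweeney and Yang [14]:
$$
Y(t)=\sum_{i=1}^Nf(t-x_i)+\epsilon(t),\qquad t\in[-R,R]^d. \tag{1.1}
$$
Here $f$ has compact support, the shifts $x_i$ are well separated but need not lie on a grid, and $\epsilon$ is stationary Gaussian noise of level $\sigma$. Their central hypothesis is
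$$
a(1+|\omega|)^{-\beta}\le|f^{\rm ft}(\omega)|\le A(1+|\omega|)^{-\beta},\qquad\omega\in\mathbb R^d. \tag{1.2}
$$
They show that a bispectrum with uniform error $\rho$ then gives $f$, up to translation, with $L^2$ error $O(\rho^{s/(2\beta+1)})$, where $s=\beta-d/2$. In high noise they attain $\rho\asymp\sigma^3/\sqrt N$.

Can this exponent be improved, and how much of the lower bound in (1.2) is needed? None of it is needed for uniqueness, since the bispectrum determines every compactly supported signal up to translation [17]. We answer both questions by imposing the lower bound only on a fraction $\mu$ of each segment starting at the origin.

**Theorem 1.1 (Main results, informal statement).** *Let $s\ge1$, let $a$ be small enough and $A$ large enough, and put $L=\log(1/\rho)$. For $0<\mu<1$ put $m=1+\lceil1/\mu\rceil$. Given an order-$n$ polyspectrum with small uniform error $\rho$, the best worst-case $L^2$ error has the following order.*

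| Fraction | Order | Error |
|---|---|---|
| $\mu=1$ | fixed $n\ge3$ | $\rho^{s/(2\beta+1)}$ |
| $0<\mu<1$ | fixed $n\ge m$ | $\rho^{s/(m\beta)}$ |
| $0<\mu<1$ | $3\le n<m$ | $L^{-s}$ |
| $\mu=0$ | $3\le n\le L/\log L$ | $n^{-1/2}(L\log n)^{-s}$ |

*Suppose also that the shifts and noise satisfy Assumption 3.1, and that $N$ is large. For $0<\mu<1$, the minimax error over all estimators based on $Y$ is at least of order $(\log N)^{-s}$ if $N\le\sigma^{2m}$, and is polynomially small in $N$ if $N\ge\sigma^{2m+\delta}$. For $\mu=0$ and fixed $\sigma$, it has order $(\log N)^{-s-1/2}(\log\log N)^{-s+1/2}$.*

The upper bound in the first row is the one proved in [14]. Theorems 3.3 and 3.5 give the precise statements.

### 1.1. Motivation and Related Problems

MTD is a model for cryo-electron microscopy without particle picking [5]. The lower bound in (1.2) fails for many simple particles. For example, the normalized function $(1-|t|^2)_+$ has a Fourier transform that vanishes on infinitely many spheres. By the asymptotics of Bessel functions, it satisfies our hypothesis with $\beta=(d+3)/2$ for every $\mu<1$, for suitable $a$ and $A$.

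Small Fourier coefficients are a known obstacle in multi-reference alignment (MRA), where the copies are observed separately.

- For periodic bandlimited signals, Bandeira, Niles-Weed and Rigollet [4] show that zeros raise the exponent of $\sigma$ in the sample complexity.
- Dou, Fan and Zhou [9] obtain sharp rates for periodic bandlimited signals under a two-sided power law with exponent below $1/2$.
- Bontemps and Gadat [8] prove nonmatching logarithmic bounds for periodic Sobolev signals with an unknown shift law.
- Al-Ghattas et al. [3] allow Fourier zeros in a second-order method for functional MRA.

### 1.2. Previous Work on MTD

Autocorrelation analysis for MTD was developed in [5], and the high-noise sample complexity is studied in [1, 2]. The closest work is [14]. It proves upper bounds under (1.2), and mentions extensions to vanishing transforms without analyzing them. Frequency marching and bispectrum inversion are treated in [6, 16].

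Uniqueness from exact higher-order autocorrelations is studied by Yellott and Iverson [17] and by Jaming and Kolountzakis [12]. Logarithmic stability for continuing a Fourier transform from a fixed ball is proved in [11]. We know of no earlier sharp modulus of continuity or matching minimax bounds for the classes with $\mu<1$.

### 1.3. Our Contributions

*Density thresholds.* Frequency marching at order $n$ reaches a frequency by writing it as a sum of $n-1$ smaller frequencies at which $f^{\rm ft}$ is large. Mann's theorem on Schnirelmann density [15] provides such sums when $\mu\ge1/(n-1)$. We show that this condition is sharp for every inversion method.

*No spectral lower bound.* When $\mu=0$, a high order helps twice. The logarithmic integral of an entire function extends the recoverable band from $L$ to $L\log n$. Beyond that band, a sumset argument confines the unresolved phases to a fraction $O(1/n)$ of the frequencies.

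*Lower bounds.* For $\mu<1$, all our lower bounds come from one family of pairs with comb-shaped spectra. Changing the phases of separated bands is a classical source of nonuniqueness [4, 17]. We make the bands compatible with compact support using products of sinc functions, as in Ingham [10]. Bounding a divergence by differences of moment tensors follows [4].

### 1.4. Outline

Section 2 defines the signal classes and the estimator. Section 3 states and proves the results, and Section 4 lists what remains open. The appendix contains two auxiliary lemmas.

## 2. MTD: Signal Classes and Polyspectrum Inversion

Let $D=[-\pi,\pi]^d$, $f^{\rm ft}(\omega)=\int f(t)e^{-i\omega\cdot t}dt$ and $\langle\omega\rangle=1+|\omega|$. For a set, $|\cdot|$ denotes Lebesgue measure. The loss is
$$
\operatorname{dist}(f,g)=\inf_{x\in\mathbb R^d}\|f-g(\cdot-x)\|_2 .
$$

**Definition 2.1.** For $\mu\in[0,1]$, let $\mathcal F_\mu$ be the set of real $f\in L^2$ supported in $D$ with $f^{\rm ft}(0)=1$ and $|f^{\rm ft}(\omega)|\le A\langle\omega\rangle^{-\beta}$, such that for every unit vector $e$ the closed set
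$$
G_e=\{t\ge0:\ |f^{\rm ft}(te)|\ge a\langle t\rangle^{-\beta}\}
$$
satisfies $|G_e\cap[0,r]|\ge\mu r$ for all $r>0$.

Thus $\mathcal F_1$ is described by (1.2), and $\mathcal F_0$ by its upper bound alone.

Writing $f=\zeta f$ for a fixed smooth cutoff $\zeta$ gives $\nabla f^{\rm ft}=(2\pi)^{-d}\nabla\zeta^{\rm ft}*f^{\rm ft}$. Hence
$$
|\nabla f^{\rm ft}(\omega)|\le C\langle\omega\rangle^{-\beta},\qquad f\in\mathcal F_0. \tag{2.1}
$$

Our estimator extends the two-stage scheme of [14] to an arbitrary order $n\ge3$.

### 2.1. Stage 1: Polyspectrum Estimation

The order-$n$ polyspectrum is
$$
\mathcal B_nf(\boldsymbol\omega)=\prod_{j=1}^nf^{\rm ft}(\omega_j),\qquad \omega_1+\dots+\omega_n=0 .
$$
The case $n=3$ is the bispectrum. Since $f^{\rm ft}(0)=1$, $\mathcal B_nf$ contains all lower orders. Define
$$
\Gamma_{\boldsymbol\omega}(t_1,\dots,t_n)=\frac1N\,\mathbf 1\{t_j\in[-R,R]^d,\ |t_j-t_l|_\infty\le2\pi\ \text{ for all }j,l\}\;e^{-i\sum_j\omega_j\cdot t_j},
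$$
$$
\widehat{\mathcal B}_n(\boldsymbol\omega)=\int\Gamma_{\boldsymbol\omega}\,:\!Y(t_1)\cdots Y(t_n)\!:\,dt_1\cdots dt_n. \tag{2.2}
$$
The colons denote the Wick product for the noise covariance $\mathsf k_\epsilon$. That is, one sums over all partial pairings of the indices, replacing each paired product $Y(t_j)Y(t_l)$ by $-\mathsf k_\epsilon(t_j-t_l)$. For generalized noise, such as white noise, (2.2) is defined by approximating $\Gamma_{\boldsymbol\omega}$ in $L^2$ by finite sums of tensor products.

### 2.2. Stage 2: Polyspectrum Inversion

Let $\mathcal G$ be the finite set of zero-sum tuples with $\omega_1,\dots,\omega_{n-1}\in N^{-1}\mathbb Z^d\cap[-N,N]^d$.

**Algorithm 1 (Functional MTD via polyspectrum matching).**

1. **Input:** $Y$, $N$, the noise covariance, and an order $n\ge3$.
2. **Estimate:** compute $\widehat{\mathcal B}_n$ on $\mathcal G$.
3. **Invert:** in a fixed countable dense subset of $\mathcal F_0$, find the first $g$ for which $\max_{\mathcal G}|\mathcal B_ng-\widehat{\mathcal B}_n|$ is within $1/N$ of its infimum.
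4. **Output:** $\widehat f=g$.

We make no claim about the computational cost of Step 3.

## 3. Recovery Guarantees and Lower Bounds

**Assumption 3.1 (Model assumptions).**

1. $s=\beta-d/2\ge1$, $0<a\le a_0$ and $A\ge A_0$. The constants $a_0,A_0$ depend only on $d,\beta$ and are fixed in Section 3.4.
2. The shifts satisfy $|x_i-x_j|>4\pi\sqrt d$ for $i\ne j$, and $x_i+D\subset[-(R-2\pi),R-2\pi]^d$. The number $N$ is known. The density $\gamma=N/(2R)^d$ is fixed and less than $(4\pi\sqrt d+2)^{-d}$.
3. The noise is centered, stationary and Gaussian, with $\operatorname{Var}\int\epsilon\varphi=(2\pi)^{-d}\int S|\varphi^{\rm ft}|^2$. The spectral density $S$ is known and satisfies
$$
c_S\,\sigma^2\langle\omega\rangle^{-2\alpha}\le S(\omega)\le\sigma^2,\qquad\sigma\ge1,\quad c_S>0,\quad0\le\alpha<s .
$$

The condition $s\ge1$ excludes no signal of [14], because a compactly supported Lipschitz function satisfying (1.2) has $s>1$. Conversely, if $\beta>d+1$, all of $\mathcal F_0$ is uniformly Lipschitz.

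Our upper bounds use neither the lower bound on $S$ nor the size restrictions on $a,A,\gamma$. Item 3 includes white noise and Matérn noise with $\alpha<s$. The statistical lower bounds need some such restriction: squared exponential noise has analytic paths, so it can be subtracted exactly by continuation from the empty border of the window.

Constants may depend on $d,\beta,a,A,\gamma,c_S,\alpha,\mu,\delta$, but never on $N,\sigma,\rho$. They depend on $n$ only where $n$ is said to be fixed.

### 3.1. Main Results

**Proposition 3.2 (Concentration).** *Under Assumption 3.1, let $f\in\mathcal F_0$ and $n,N\ge3$. With probability at least $1-1/N$, the output of Algorithm 1 satisfies*
$$
\|\mathcal B_n\widehat f-\mathcal B_nf\|_\infty\le\rho_{N,n}:=\frac{(C\sigma n\sqrt{\log N})^n}{\sqrt N}.
$$

The proof is in Section 3.2. The stability of inversion is measured by
$$
\Omega_n(\rho;\mu)=\sup\{\operatorname{dist}(f,g):\ f\in\mathcal F_\mu,\ g\in\mathcal F_0,\ \|\mathcal B_nf-\mathcal B_ng\|_\infty\le\rho\}.
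$$

**Theorem 3.3 (Sharp stability).** *Under Assumption 3.1(1), let $\rho$ be sufficiently small and $L=\log(1/\rho)$.*

1. *For fixed $n\ge3$, $\ \Omega_n(\rho;1)\asymp\rho^{s/(2\beta+1)}$.*
2. *Let $0<\mu<1$ and $m=1+\lceil1/\mu\rceil$. For fixed $n$,*
$$
\Omega_n(\rho;\mu)\asymp\begin{cases}\rho^{s/(m\beta)},&n\ge m,\\ L^{-s},&3\le n<m.\end{cases}
$$
3. *Uniformly over $3\le n\le L/\log L$, $\ \Omega_n(\rho;0)\asymp n^{-1/2}(L\log n)^{-s}$.*

*Each lower bound is attained by two signals that both belong to $\mathcal F_\mu$.*

The upper bounds are proved in Section 3.3 and the lower bounds in Section 3.4. The last sentence implies that no inversion method can have a better guarantee on $\mathcal F_\mu$ in terms of $\rho$.

We now allow arbitrary estimators. Let
$$
\mathcal R_\mu=\inf_{\widehat f}\ \sup_{f\in\mathcal F_\mu}\ \sup_{x_1,\dots,x_N}\mathbb E\operatorname{dist}(\widehat f,f),\qquad n_*=3+\frac{\log N}{\log(\sigma\log N)},
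$$
where the shifts range over Assumption 3.1(2).

**Proposition 3.4 (Lower bounds for all estimators).** *Under Assumption 3.1, for all sufficiently large $N$ and all $\sigma\ge1$,*
$$
\mathcal R_0\gtrsim n_*^{-1/2}(\log N\log n_*)^{-s}.
$$
*For $0<\mu<1$ and $m=1+\lceil1/\mu\rceil$,*
$$
\mathcal R_\mu\gtrsim\min\Big\{(\log N\log n_*)^{-s},\ (\sigma^{2m}/N)^{\frac{s}{2m(s-\alpha)}}\Big\}.
$$

The proof is in Section 3.5. These three results give the minimax rates.

**Theorem 3.5 (Minimax rates).** *Under Assumption 3.1, fix $\delta>0$ and let $N\ge\sigma^{6+\delta}$ be sufficiently large.*

1. *We have $\mathcal R_0\asymp n_*^{-1/2}(\log N\log n_*)^{-s}$.*
2. *Let $0<\mu<1$ and $m=1+\lceil1/\mu\rceil$. If $N\le\sigma^{2m}$, then $\mathcal R_\mu\asymp(\log N)^{-s}$. The lower bound here does not require $N\ge\sigma^{6+\delta}$.*
3. *With $\mu$ and $m$ as in part 2, if $N\ge\sigma^{2m+\delta}$, then*
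$$
\Big(\frac{\sigma^{2m}}N\Big)^{\frac s{2m(s-\alpha)}}\lesssim\mathcal R_\mu\lesssim\Big(\frac{\sigma^{2m}\log^mN}N\Big)^{\frac s{2m\beta}} .
$$

The two exponents in part 3 do not match. Parts 2 and 3 do locate the transition from logarithmic to polynomial accuracy, at $\log N/\log\sigma=2m$.

*Proof.* If $N\le\sigma^{2m}$, then $n_*\le3+2m$. If $N\ge\sigma^{2m+\delta}$, then $\sigma^{2m}/N$ is polynomially small in $N$. All the lower bounds therefore follow from Proposition 3.4.

The loss is bounded on $\mathcal F_0$, so Proposition 3.2 gives
$$
\mathcal R_\mu\le\Omega_n(\rho;\mu)+C/N\qquad\text{whenever }\rho\ge\rho_{N,n}.
$$
Taking $n=m$ and using Theorem 3.3(2) proves the upper bound in part 3.

Next put $c_\delta=\frac12-\frac3{6+\delta}$, so that $\sigma^3/\sqrt N\le N^{-c_\delta}$, and take
$$
n=3+\Big\lfloor\frac{c_\delta\log N}{8\log(\sigma\log N)}\Big\rfloor\asymp n_* .
$$
For large $N$ we have $Cn\sqrt{\log N}\le\log^2N$, and so
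$$
\rho_{N,n}\le N^{-c_\delta}(\log N)^6(\sigma\log N)^{2(n-3)}\le N^{-c_\delta/2}=:\rho .
$$
Also $n\le L/\log L$ for $L=\log(1/\rho)$. Theorem 3.3(3) gives the upper bound in part 1. Since $\mathcal F_\mu\subset\mathcal F_0$, it also gives the one in part 2. ∎

**Example 3.6.** For $\mu=1/2$, the bispectrum gives polynomial accuracy from $N=\sigma^{6+\delta}$ copies. For $\mu=0.49$ we have $m=4$, and every estimator has worst-case error at least $c(\log\sigma)^{-s}$ with $N=\sigma^8$ copies.

For $\mu=0$ and fixed $\sigma$, we have $n_*\asymp\log N/\log\log N$, so
$$
\mathcal R_0\asymp(\log N)^{-s-1/2}(\log\log N)^{-s+1/2}.
$$
A polyspectrum of fixed order, known to accuracy $N^{-1/2}$, guarantees only $(\log N)^{-s}$.

### 3.2. Concentration of the Polyspectrum Estimator

We use Nelson's hypercontractive inequality [13, Ch. 5]. If $X=\sum_kX_k$ with $X_k$ in the $k$th Wiener chaos, then
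$$
\|X\|_q^2\le\sum_k(q-1)^k\|X_k\|_2^2,\qquad q\ge2. \tag{3.1}
$$

*Proof of Proposition 3.2.* Put $F=\sum_if(\cdot-x_i)$. In the maximum norm, points of different copies are more than $2\pi$ apart, while points of one copy are at most $2\pi$ apart. Hence $\int\Gamma_{\boldsymbol\omega}F^{\otimes n}=\mathcal B_nf(\boldsymbol\omega)$. The binomial expansion of the Wick product gives
$$
\widehat{\mathcal B}_n(\boldsymbol\omega)-\mathcal B_nf(\boldsymbol\omega)=\sum_{\emptyset\ne P\subset\{1,\dots,n\}}I_{|P|}(\Gamma_P).
$$
Here $\Gamma_P$ is $\Gamma_{\boldsymbol\omega}$ with the variables outside $P$ integrated against $F$, and $I_k$ is the multiple Wiener integral of the noise.

A cube of side $4\pi$ meets boundedly many copies, so $|\Gamma_P|\le C^n/N$. The support of $\Gamma_P$ has measure at most $C^nN$. Since $S\le\sigma^2$, we have $\mathbb E|I_k(\varphi)|^2\le k!\,\sigma^{2k}\|\varphi\|_2^2$. The error therefore has standard deviation at most $(C\sigma\sqrt n)^n/\sqrt N$.

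Apply (3.1) with $q=\log(N\,\#\mathcal G)\le Cn\log N$. Markov's inequality and a union bound give
$$
\max_{\mathcal G}|\widehat{\mathcal B}_n-\mathcal B_nf|\le e\,q^{n/2}(C\sigma\sqrt n)^n/\sqrt N
$$
with probability at least $1-1/N$. On this event, $\max_{\mathcal G}|\mathcal B_n\widehat f-\mathcal B_nf|$ is at most twice this bound plus $1/N$.

Finally, for $g\in\mathcal F_0$ the function $\mathcal B_ng$ is $C^n$-Lipschitz by (2.1), and it is at most $C^n/N$ when some $|\omega_j|>N$. Passing from $\mathcal G$ to all tuples thus costs at most $C^n/N$. ∎

### 3.3. Stability of Polyspectrum Inversion

Let $f,g\in\mathcal F_0$ satisfy $\|\mathcal B_nf-\mathcal B_ng\|_\infty\le\rho$. Translate both so that $\int tf=\int tg=0$. These translations are bounded. Hence, for each unit vector $e$, the function $f^{\rm ft}(ze)$ is entire, is bounded by $Ce^{C|\operatorname{Im}z|}$, and equals $1+O(|z|^2)$ near zero. The same holds for $g$.

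Let $\phi(\omega)\in\mathbb R/2\pi\mathbb Z$ be the argument of $g^{\rm ft}\overline{f^{\rm ft}}$, with $\phi=0$ where this product vanishes. Write $|\phi|$ for its distance to zero. Then $\phi$ is odd and $|\phi(\omega)|\le C|\omega|^2$.

The power spectra differ by at most $\rho$, and $|\arg z|\le\pi|z-1|$. Therefore
$$
|g^{\rm ft}-f^{\rm ft}|\le\sqrt\rho+|f^{\rm ft}|\,|\phi|,\qquad|\phi|\le\pi\frac{|g^{\rm ft}-f^{\rm ft}|}{|f^{\rm ft}|}, \tag{3.2}
$$
$$
\Big|\sum_{j=1}^k\phi(\omega_j)\Big|\le\frac{\pi\rho}{\prod_j|f^{\rm ft}(\omega_j)|}\qquad\text{if }k\le n\text{ and }\sum_j\omega_j=0. \tag{3.3}
$$
If one of the transforms vanishes at some $\omega_j$, the right side of (3.3) is at least $\pi$, so the inequality still holds.

We also use the Poisson inequality [7, §6.5]. If $H$ is entire and $|H(z)|\le Ce^{\tau|\operatorname{Im}z|}$, then for nonreal $z$,
$$
\log|H(z)|\le\tau|\operatorname{Im}z|+\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|z-t|^2}\log|H(t)|\,dt. \tag{3.4}
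$$

**Lemma 3.7 (Low frequencies).** *Put $\lambda(t)=\log^+(1/|f^{\rm ft}(te)|)$. Uniformly in $f,g,e$ and small $\rho$:*

*(a) $\int_0^\infty\lambda(t)t^{-2}dt\le C_*$.*

*(b) $|\phi(\omega)|\le C_0\sqrt\rho$ for $|\omega|\le c$.*

*(c) $|g^{\rm ft}(\omega)-f^{\rm ft}(\omega)|\le\rho^{1/100}$ for $|\omega|\le cL$.*

*Proof.* Apply (3.4) to $f^{\rm ft}(ze)$ at a small fixed imaginary point, where its modulus is at least $1/2$. This bounds $\int\lambda(t)(1+t^2)^{-1}dt$. Since $\lambda(t)=O(t^2)$ near zero, (a) follows.

Put $\Sigma(t)=\sum_{j\ge0}\lambda(2^{-j}t)$. For $u=t,t/2,t/4,\dots$, inequality (3.3) gives $|\phi(ue)|\le2|\phi(ue/2)|+\pi\rho e^{2\Sigma(t)}$. Iterating $j$ times, with $2^j\asymp\rho^{-1/2}$, yields
$$
|\phi(te)|\le2^j\big(C4^{-j}t^2+\pi\rho e^{2\Sigma(t)}\big)\le C\sqrt\rho\,\big(t^2+e^{2\Sigma(t)}\big).
$$
This proves (b).

By (a), $\int_0^\infty\Sigma(t)t^{-2}dt\le2C_*$. Hence $\Sigma\le4C_*r$ on a set $U\subset[0,r]$ with $|U|\ge r/2$. Take $r=cL$. Let $H(z)=(g^{\rm ft}-f^{\rm ft})(ze)/C$, normalized so that $|H|\le1$ on $\mathbb R$. If $c$ is small, the last display and (3.2) give $|H|\le\rho^{0.45}$ on $U$.

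Fix $t_0\in[0,r]$. At $z=t_0+re^{i\theta}$, the Poisson kernel gives $U$ mass at least $|\sin\theta|/(8\pi)$. Averaging (3.4) over $\theta$ and using subharmonicity,
$$
\log|H(t_0)|\le Cr-\frac{0.45}{4\pi^2}L .
$$
Since $0.45/(4\pi^2)>1/100$, (c) follows when $c$ is small. ∎

*Proof of the Hölder upper bounds in Theorem 3.3.* Let $f\in\mathcal F_\mu$ with $\mu>0$. Put $b=m\beta$ if $\mu<1$ and $b=2\beta+1$ if $\mu=1$. Set $K=\rho^{-1/b}$, so that $\sqrt\rho\le K^{-\beta}$.

Fix $e$, and let $G'$ be the set $G_e$ with $a$ replaced by $a/2$. By (2.1), there is a constant $r_0>0$ such that $G_e+[0,3r_0]\subset G'$ and Lemma 3.7(b) applies on $[0,3r_0]$.

We claim that every $t>3r_0$ is a sum of at most $n-1$ numbers $t_j\in G'$ satisfying
$$
u:=t-\max_jt_j\ge r_0,\qquad\prod_j\langle t_j\rangle^\beta\le Ct^{b-\beta}\,\frac ut. \tag{3.5}
$$
For $\mu=1$, use $t-r_0$ and $r_0$. For $\mu<1$, we have $\mu\ge1/(m-1)$, so Lemma A.1(a) writes $t-r_0$ as a sum of $m-1\ge2$ elements of $G_e$. Add $r_0$ to the smallest of them. It becomes at most $(t+r_0)/2\le t-r_0$, so $u\ge r_0$. All summands except the largest are at most $u$. The product is therefore at most $Ct^\beta u^{(m-2)\beta}$, which gives (3.5) because $(m-2)\beta\ge1$.

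Since $\beta\ge3/2$, we also have
$$
\sum_jt_j^\beta\le t(t-u)^{\beta-1}\le t^\beta\Big(1-\frac u{2t}\Big).
$$
By (3.3) and (3.5),
$$
|\phi(te)|\le\sum_j|\phi(t_je)|+\frac{C\rho\,t^{b-\beta}}{|f^{\rm ft}(te)|}\cdot\frac ut. \tag{3.6}
$$

We prove by induction on $\lceil t/r_0\rceil$ that
$$
|\phi(te)|\le C_1(t/K)^\beta+C_0\sqrt\rho,\qquad t\in G'\cap[0,K]. \tag{3.7}
$$
Lemma 3.7(b) covers $t\le3r_0$. For larger $t\in G'\cap[0,K]$, (3.6) and the induction hypothesis give
$$
|\phi(te)|\le C_1(t/K)^\beta\Big(1-\frac u{2t}\Big)+C\sqrt\rho+C(t/K)^b\,\frac ut .
$$
Since $\sqrt\rho\le K^{-\beta}$ and $t^{\beta-1}u\ge r_0^\beta$, the last two terms total at most $C'(t/K)^\beta u/t$, with $C'$ independent of $C_1$. Taking $C_1=2C'$ closes the induction.

For an arbitrary $t\in(3r_0,K]$, multiply (3.6) by $|f^{\rm ft}(te)|\le At^{-\beta}$ and apply (3.7) to the $t_j$. This gives $|f^{\rm ft}(te)|\,|\phi(te)|\le CK^{-\beta}$. The same bound holds for $t\le3r_0$ by Lemma 3.7(b).

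By (3.2), $|g^{\rm ft}-f^{\rm ft}|\le CK^{-\beta}$ on the ball of radius $K$. Plancherel's identity and the decay outside that ball give $\|g-f\|_2\le CK^{-s}=C\rho^{s/b}$. ∎

*Proof of the logarithmic upper bounds in Theorem 3.3.* Lemma 3.7(c) gives $\|g-f\|_2\le CL^{-s}$. This settles part 2, and also part 3 when $n$ is bounded. Assume from now on that $n_0\le n\le L/\log L$, with $n_0$ a large constant.

**Step 1: bridging gaps of length $L\log n$.** Take $r=cL$ with $c$ so small that Lemma 3.7(c) holds and $4C_*r\le L/200$. Put $K=r\log n$ and $\eta=\pi n\rho^{1/200}$. We claim that
$$
k\le\frac n2,\quad\Big|\sum_{j=1}^k\omega_j\Big|\le K,\quad\prod_{j=1}^k|f^{\rm ft}(\omega_j)|\ge\sqrt\rho\quad\Longrightarrow\quad\Big|\sum_{j=1}^k\phi(\omega_j)\Big|\le\eta. \tag{3.8}
$$

Write $\sum_j\omega_j=te$ with $0\le t\le K$. By Lemma 3.7(a), some $\tau\in[r/\sqrt n,r]$ has $\lambda(\tau)\le2C_*\tau/\log n$. Write $t=l\tau+t'$ with $l$ an integer and $0\le t'<\tau$. Then $l\le\sqrt n\log n$ and $l\lambda(\tau)\le2C_*r$. By averaging and Lemma 3.7(a), some $v\in[0,t']$ has $\lambda(v)+\lambda(t'-v)\le2C_*r$.

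Thus $te$ is a sum of $l+2\le n/2$ frequencies of length at most $r$, and their values of $\lambda$ total at most $L/200$. By (3.2) and Lemma 3.7(c), each of them has $|\phi|\le\pi\rho^{1/200}$. Applying (3.3) to their negatives together with the $\omega_j$ proves (3.8).

**Step 2: phases are resolved on dense sets.** Put $T=L^3$, $Q_\varrho=[-\varrho,\varrho]^d$, and
$$
E=\{\omega\in Q_T:|f^{\rm ft}(\omega)|\ge T^{-\beta}\},\qquad k_0=\lfloor n/(24d\beta)\rfloor\ge1.
$$
The set $E$ is compact and symmetric. Any $4dk_0$ or fewer of its elements satisfy the first and third conditions of (3.8), because $T^{-4dk_0\beta}\ge L^{-n/2}\ge\sqrt\rho$.

For $\varrho\le T$, call $Q_\varrho$ *dense* if $|E\cap Q_\varrho|\ge2|Q_\varrho|/k_0$. In that case, each coordinate direction has a line that meets $E\cap Q_\varrho$ in length at least $4\varrho/k_0$. Apply Lemma A.1(b) on each of these lines. It follows that every point of $Q_\varrho$ is a sum of $2dk_0$ elements of $E$.

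Let $\omega\in E$ lie in a dense cube. Join $0$ to $\omega$ along a segment, in at most $CT$ steps of length at most one. Represent each intermediate point as a sum of $2dk_0$ elements of $E$. Represent $0$ by the empty sum and $\omega$ by itself. By (3.8) and the oddness of $\phi$, the sums of $\phi$ over consecutive representations differ by at most $\eta$. Hence $|\phi(\omega)|\le CT\eta$.

The same bound holds for every $\omega\in E$ with $|\omega|\le K$, by (3.8) with $k=1$.

**Step 3: summation.** Each remaining point of $E$ lies in a shell $Q_\varrho\setminus Q_{\varrho/2}$, where $\varrho=2^{-j}T\ge K/\sqrt d$ and $Q_\varrho$ is not dense. Such a shell contributes at most $C\varrho^{-2s}/k_0$ to $\int_E|f^{\rm ft}|^2|\phi|^2$. Using (3.2) on $Q_T$ and the decay outside it,
$$
\|g-f\|_2^2\lesssim T^{-2s}+\rho T^d+(T\eta)^2+K^{-2s}/n\lesssim K^{-2s}/n .
$$
Since $K\asymp L\log n$, this is the bound in part 3. ∎

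### 3.4. Construction of Hard Signals

Choose a nonzero even $\varphi\in C_c^\infty([-1,1]^d)$ with $\varphi^{\rm ft}\ge0$. Let $h^{\rm ft}$ be the multiple of $\varphi^{\rm ft}*\langle\cdot\rangle^{-\beta}$ with $h^{\rm ft}(0)=1$. Then $h$ is real and supported in $[-1,1]^d$. We fix $a_0,A_0>0$ so that
$$
2a_0\langle\omega\rangle^{-\beta}\le h^{\rm ft}(\omega)\le\tfrac12A_0\langle\omega\rangle^{-\beta}.
$$

Write $\xi$ for the first coordinate of $\omega$, and $\xi_j$ for that of $\omega_j$. Let $\Theta$ be the Fourier transform of a real measure on $[-1,1]$, with $\Theta(0)\ne0$. Define
$$
f_+^{\rm ft}(\omega)=h^{\rm ft}(\omega)\frac{\Theta(\xi)}{\Theta(0)},\qquad f_-^{\rm ft}(\omega)=h^{\rm ft}(\omega)\frac{\overline{\Theta(\xi)}}{\Theta(0)}. \tag{3.9}
$$
Both signals are real, have integral one, and are supported in $[-2,2]^d$.

**Lemma 3.8 (Separation).** *Let $K$ be large and $0<w\le K/2$. Suppose that $|\Theta-1|\le\frac1{25}$ and $|\operatorname{Im}\Theta|\le K^{-2}$ on $[-1,1]$, and that $|\Theta(\xi)-i|\le\frac1{25}$ for $|\xi-K|\le w/2$. Then*
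$$
\operatorname{dist}(f_+,f_-)\gtrsim(w/K)^{1/2}K^{-s}.
$$

*Proof.* For each $x$ we bound the $L^2$ norm of $h^{\rm ft}\cdot(\Theta-e^{-ix\cdot\omega}\overline\Theta)$ from below.

If $|x|\le1/(4\sqrt dK)$, use the box on which $|\xi-K|\le w/2$ and the other coordinates lie in $[-K,K]$. There $|x\cdot\omega|\le1/2$, so the second factor has modulus at least one. The norm is at least $cK^{-\beta}(wK^{d-1})^{1/2}$.

Otherwise, use the unit ball. The norm there is at least $c\min(|x|,1)-CK^{-2}\gtrsim K^{-1}\ge K^{-s}$. ∎

**The combs.** Let $L$ be large and $3\le n\le L$. Put
$$
J=\lceil L/n\rceil,\qquad M=7nJ,\qquad\Lambda=4\log(7en),\qquad V(\xi)=\min(|\xi|/\Lambda,M).
$$
Then $7L\le M\le14L$. Lemma A.2 provides an even probability density $p$ on $[-1,1]$, and a random variable $Z$ with density proportional to $p^{\rm ft}$, such that
$$
0\le p^{\rm ft}\le e^{3J-V},\qquad\mathbb Ee^{V(Z)}\le e^{3J}. \tag{3.10}
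$$
For $4\Lambda M\le K\le M^2$ and $14\Lambda J\le w<K/2$, define
$$
\vartheta=\sum_{l\in\mathbb Z}i^l\,\mathbf 1_{[lK-w,\,lK+w]},\qquad\Theta(\xi)=\mathbb E\,\vartheta(\xi-Z).
$$
The function $\Theta$ is periodic and satisfies $\Theta(-\xi)=\overline{\Theta(\xi)}$. Its frequencies lie in $[-1,1]$, because $\mathbb Ee^{ixZ}=p(x)/p(0)$. So it is the Fourier transform of a real measure on $[-1,1]$.

**Lemma 3.9 (Comb estimates).**

*(a) $|\Theta|\le1$, and $|\Theta(\xi)-i^l|\le\frac1{25}$ when $|\xi-lK|\le w-7\Lambda J$.*

*(b) If*
$$
\sum_{j=1}^k\min(w,|\xi_j|)\le K-2\Lambda M, \tag{3.11}
$$
*then*
$$
\Big|\operatorname{Im}\prod_{j=1}^k\Theta(\xi_j)\Big|\le\exp\Big(V\Big(\sum_j\xi_j\Big)+3Jk-M\Big).
$$

*Proof.* Part (a) follows from $\mathbb P(|Z|>7\Lambda J)\le e^{-4J}<1/50$.

For (b), write the product as $\mathbb E\prod_j\vartheta(\xi_j-Z_j)$, with $Z_j$ independent copies of $Z$. The integrand is real unless $\xi_j-Z_j=l_jK+u_j$ for all $j$, with $|u_j|\le w$ and $\sum_jl_j$ odd. In that event, $w<K/2$ gives
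$$
|u_j|\le\min(w,|\xi_j-Z_j|)\le\min(w,|\xi_j|)+|Z_j|.
$$
Since $|\sum_jl_jK|\ge K$, condition (3.11) forces $|\sum_j\xi_j|+2\sum_j|Z_j|\ge2\Lambda M$. Hence $V(\sum_j\xi_j)+\sum_jV(Z_j)\ge M$. Markov's inequality and (3.10) bound the probability of this event as claimed. ∎

By (a), $f_\pm\in\mathcal F_0$. Part (a), together with (b) for $k=1$, also verifies the hypotheses of Lemma 3.8. We use two choices of parameters, both with $K\asymp L\log n$.

*The narrow comb.* Take $K=4\Lambda M$ and $w=14\Lambda J=K/(2n)$. Then (3.11) holds for all $k\le n$ and all frequencies. By Lemma 3.8,
$$
\operatorname{dist}(f_+,f_-)\gtrsim n^{-1/2}(L\log n)^{-s}. \tag{3.12}
$$

*The wide comb.* Let $0<\mu<1$. Since $\mu<1/(m-2)$, we can fix $\theta$ with
$$
\theta_0:=\frac\mu{1+\mu}<\theta<\frac1{m-1}.
$$
Put $\kappa=(1-(m-1)\theta)/2$. Take $w=\theta K$ and $K=C_\mu\Lambda M$, with $C_\mu\ge4$ so large that $2\Lambda M\le\kappa K$ and $14\Lambda J\le(\theta-\theta_0)K$.

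The points within $\theta_0$ of $\mathbb Z$ fill at least a fraction $\theta_0/(1-\theta_0)=\mu$ of every interval $[0,r]$. By Lemma 3.9(a), each $G_e$ contains a dilate of this set or is the whole half-line. Hence $f_\pm\in\mathcal F_\mu$, and Lemma 3.8 gives
$$
\operatorname{dist}(f_+,f_-)\gtrsim K^{-s}. \tag{3.13}
$$
For this comb, (3.11) holds unless at least $m$ of the numbers $|\xi_1|,\dots,|\xi_k|$ exceed $\kappa K/k$.

*Proof of the lower bounds in Theorem 3.3.* Let $n\le L/\log L$. At any zero-sum tuple satisfying (3.11), Lemma 3.9(b) gives
$$
|\mathcal B_nf_+-\mathcal B_nf_-|\le2A_0^ne^{-4nJ}\le e^{-L}.
$$
With $L=\log(1/\rho)$, the narrow comb proves part 3, and the wide comb proves part 2 for $n<m$.

For fixed $n\ge m$, use the wide comb again. At any tuple violating (3.11), at least $m$ frequencies are of order $K$ or larger, so both polyspectra are $O(K^{-m\beta})$. Choosing the comb parameter $L$ to be a large multiple of $\rho^{-1/(m\beta)}$ and using (3.13) completes part 2.

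For part 1 we use a slowly varying phase. Let $\psi$ be smooth and odd, supported in $\{\frac12\le|x|\le2\}$, and equal to $\pi/2$ on $[\frac34,\frac54]$. Then $e^{i\psi}-1=v^{\rm ft}$ for a real Schwartz function $v$. Let $\Theta$ be the Fourier transform of the measure $\delta_0+Kv(Kx)\mathbf 1_{[-1,1]}(x)\,dx$.

The difference $\Theta(\xi)-e^{i\psi(\xi/K)}$ is uniformly $O(K^{-j})$ for every $j$. So $f_\pm\in\mathcal F_1$ for large $K$, and Lemma 3.8 applies with $w=K/2$. Up to an error $O(K^{-j})$,
$$
|\mathcal B_nf_+-\mathcal B_nf_-|\le C\Big|\sum_l\psi(\xi_l/K)\Big|\prod_l\langle\omega_l\rangle^{-\beta}.
$$
Order the frequencies by decreasing length. The sum vanishes unless $|\omega_1|\ge K/2$, and then $|\omega_2|\ge K/(2n)$. Since $\psi$ is odd and Lipschitz and $\sum_l\xi_l=0$, the sum is at most $C|\omega_3|/K$. The polyspectra therefore differ by $O(K^{-2\beta-1})$. Take $K$ to be a large multiple of $\rho^{-1/(2\beta+1)}$. ∎

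### 3.5. Lower Bounds for All Estimators

*Proof of Proposition 3.4.* We use either comb, with $n=\lceil C_2n_*\rceil$ and $L\ge\log N$. The constant $C_2$ is fixed in Step 3. For large $N$ we have $n\le L$, as the construction requires.

**Step 1: reduction to independent observations.** Take a cubic lattice whose spacing lies strictly between $4\pi\sqrt d+2$ and $\gamma^{-1/d}$. For large $N$, it has $N$ points $z_i$ with $|z_i|_\infty\le R-3\pi-1$. Put $x_i=z_i+u_ie_1$, where the $u_i$ are independent with density $p$. These shifts always satisfy Assumption 3.1(2).

Let $\zeta$ be smooth, supported in $(-5,5)^d$, and equal to one on $[-3,3]^d$. The translates $\zeta_i=\zeta(\cdot-z_i)$ have disjoint supports. For integers $k\ge0$, the Leibniz rule shows that $(g_i)\mapsto\sum_i\zeta_ig_i$ is bounded from $\ell^2(H^k)$ to $H^k$, uniformly in $N$. Interpolation extends this to $H^\alpha$. By duality,
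$$
\sum_i\|\zeta_i\varphi\|_{H^{-\alpha}}^2\le C\|\varphi\|_{H^{-\alpha}}^2 .
$$

Let $\epsilon_i$ be independent stationary Gaussian fields with spectral density $S_0=c\sigma^2\langle\omega\rangle^{-2\alpha}$. For small $c$, the last inequality shows that the covariance of $\epsilon$ dominates that of $\sum_i\zeta_i\epsilon_i$.

We can therefore generate $Y$ from the independent observations $y_i=f_\pm(\cdot-x_i)+\epsilon_i$. To do so, form $\sum_i\zeta_iy_i$ and add independent Gaussian noise whose law does not depend on the sign.

Let $P_\pm$ be the common law of the $y_i(\cdot+z_i)$. Suppose that
$$
\chi^2(P_+\|P_-)\le\frac1{2N}. \tag{3.14}
$$
Then Pinsker's inequality bounds the total variation distance between the two laws of $Y$ by $1/2$. Le Cam's two-point argument shows that the minimax risk is at least $\operatorname{dist}(f_+,f_-)/4$. It remains to prove (3.14).

**Step 2: chaos expansion.** The Cameron–Martin norm is $\|v\|_*^2=(2\pi)^{-d}\int|v^{\rm ft}|^2/S_0$. Define
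$$
d\nu=(2\pi)^{-d}\frac{|h^{\rm ft}|^2}{\Theta(0)^2S_0}\,d\omega .
$$
Since $\alpha<s$,
$$
\nu\{|\omega|\ge r\}\le C\sigma^{-2}\langle r\rangle^{-2(s-\alpha)},\qquad r\ge0. \tag{3.15}
$$
In particular $\|f_\pm\|_*\le C$. Relative to pure noise, $P_\pm$ has density
$$
\ell_\pm=\int p(u)\exp\Big(W\big(f_\pm(\cdot-ue_1)\big)-\tfrac12\|f_\pm\|_*^2\Big)du,
$$
where $W$ is the isonormal process for $\|\cdot\|_*$.

Expand the exponentials in Wiener chaos. The $k$th component of $\ell_+-\ell_-$ has squared norm $\frac1{k!}\int|\Delta_k|^2d\nu^{\otimes k}$, where
$$
\Delta_k=2\,p^{\rm ft}\Big(\sum_j\xi_j\Big)\operatorname{Im}\prod_{j=1}^k\Theta(\xi_j),\qquad|\Delta_k|\le2.
$$
Jensen's inequality gives $\mathbb E\ell_-^{-2}\le e^{3\|f_-\|_*^2}\le C$. By Cauchy–Schwarz and (3.1),
$$
\chi^2(P_+\|P_-)\le\|\ell_+-\ell_-\|_4^2\,\|\ell_-^{-1}\|_2\le C\sum_{k\ge1}\frac{3^k}{k!}\int|\Delta_k|^2d\nu^{\otimes k}. \tag{3.16}
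$$

**Step 3: bounding the series.** We split (3.16) into three parts.

*Orders $k>n$.* By (3.15), these terms total at most $C\big(C'/(\sigma^2n)\big)^n$. Take $C_2=\max(C',4)$ and put $y=\sigma\log N$. Then
$$
\sigma^2n/C'\ge\sigma n_*\ge y/\log y\ge\sqrt y,\qquad n\ge4\log N/\log y .
$$
So these terms total at most $CN^{-2}$.

*Orders $k\le n$, on the region (3.11).* Lemma 3.9(b) and (3.10) give $|\Delta_k|\le2e^{3J(n+1)-M}\le2e^{-3L}$. This part also totals at most $CN^{-2}$.

*Orders $k\le n$, outside the region (3.11).* For the narrow comb this part is empty. So (3.14) holds with $L=\log N$, and (3.12) gives the bound on $\mathcal R_0$.

For the wide comb, at least $m$ frequencies exceed $\kappa K/k$ here. By (3.15), this part is at most
$$
C\sum_{k\ge m}\frac{(C/\sigma^2)^k}{k!}\binom km\Big(\frac kK\Big)^{2m(s-\alpha)}\le C\sigma^{-2m}K^{-2m(s-\alpha)}.
$$
Since $K\asymp L\log n$, (3.14) holds for
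$$
L=\max\Big\{\log N,\ \frac{C_3}{\log n}\,(N/\sigma^{2m})^{\frac1{2m(s-\alpha)}}\Big\}
$$
with $C_3$ large. Now (3.13) gives the bound on $\mathcal R_\mu$. ∎

## 4. Conclusion

On the classes considered here, the inversion exponent of [14] cannot be improved, but its spectral hypothesis can be relaxed. The bispectrum remains Hölder stable, with exponent $s/(3\beta)$, exactly as long as half of each ray segment satisfies the lower bound. For smaller $\mu>0$, the required order is $1+\lceil1/\mu\rceil$. Under Assumption 3.1, the same integer determines the sample size at which any estimator can reach polynomial accuracy.

Two questions remain open. We have not determined the exact power of $N$ in the polynomial regime. In particular, the optimality at $\mu=1$ concerns inversion from a uniform error bound and is not a minimax statement in $N$. We also do not know whether an efficient algorithm attains the rate for $\mu=0$.

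## Appendix A. Auxiliary Results

The Schnirelmann density of $X\subset\mathbb Z_{\ge0}$ is $\mathsf d(X)=\inf_{j\ge1}\#(X\cap[1,j])/j$. Mann's theorem [15] states that
$$
\mathsf d(X+X')\ge\min\{1,\mathsf d(X)+\mathsf d(X')\}\qquad\text{when }0\in X\cap X'.
$$
Continuous versions are classical, going back to Raikov and Macbeath. We derive the forms that we need.

**Lemma A.1 (Sumsets).** *Let $k\ge1$ be an integer.*

*(a) Let $t>0$ and let $G\subset[0,\infty)$ be closed, with $|G\cap[0,r]|\ge r/k$ for $0<r\le t$. Then $0\in G$, and $t$ is a sum of $k$ elements of $G$.*

*(b) Let $U\subset[-\varrho,\varrho]$ be compact, with $|U|\ge4\varrho/k>0$. Then every point of $[-2\varrho,2\varrho]$ is a sum of $k$ elements of $U-U$.*

*Proof.* (a) Since $G$ is closed and meets every interval $[0,r]$, it contains $0$. For an integer $q\ge1$, let $X$ consist of $0$, all integers above $q$, and those $j\in[1,q]$ for which $G$ meets $((j-1)t/q,\,jt/q]$.

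Then $\mathsf d(X)\ge1/k$. By Mann's theorem, $q$ is a sum of $k$ elements of $X$, none of which can exceed $q$. Hence $t$ is within $kt/q$ of a sum of $k$ elements of $G\cap[0,t]$. Let $q\to\infty$ and use compactness.

(b) Put $\Phi(u)=|U\cap(-\infty,u]|-u/k$, and let $u_0$ minimize $\Phi$ on $[-\varrho,\varrho]$. For $u\in[\varrho,3\varrho]$,
$$
\Phi(u)\ge\varrho/k=\Phi(-\varrho)\ge\Phi(u_0).
$$
Thus $|U\cap[u_0,u_0+r]|\ge r/k$ for all $0<r\le2\varrho$. Apply (a) to $(U-u_0)\cap[0,\infty)$. This shows that $u_0\in U$ and proves the claim on $[0,2\varrho]$. The set $U-U$ is symmetric, which covers the other half. ∎

**Lemma A.2 (A compactly supported kernel).** *Let $1\le J\le M$ be integers, $\Lambda=4\log(eM/J)$ and $V(\xi)=\min(|\xi|/\Lambda,M)$. There is an even probability density $p$ on $[-1,1]$ with $p^{\rm ft}$ integrable and $0\le p^{\rm ft}\le e^{3J-V}$. If $Z$ has density proportional to $p^{\rm ft}$, then $\mathbb Ee^{V(Z)}\le e^{3J}$.*

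*Proof.* With $\operatorname{sinc}x=\sin x/x$, put
$$
\Pi(x)=\operatorname{sinc}^2(x)\prod_{j=J+1}^M\operatorname{sinc}^2(x/j),\qquad p^{\rm ft}(\xi)=\Pi(2\xi/\Lambda).
$$
Then $p$ is a convolution of centered uniform densities. Their half-widths total $\frac4\Lambda\big(1+\sum_{j=J+1}^M1/j\big)\le1$.

Each factor with $j\le|x|/2$ is at most $1/4$. For $x=2\xi/\Lambda$ there are at least $V(\xi)-J-1$ such factors, so
$$
\Pi(x)\le\operatorname{sinc}^2(x)\,e^{J+1-V(\xi)} .
$$
This gives the bound on $p^{\rm ft}$ and its integrability.

Since $\operatorname{sinc}^2u\ge1-u^2/3$, we have $\Pi(x)\ge1-\pi^2x^2/18$ on $[-1,1]$, and hence $\int\Pi\ge3/2$. As $\int\operatorname{sinc}^2=\pi$,
$$
\mathbb Ee^{V(Z)}\le\tfrac{2\pi}3e^{J+1}\le e^{3J}. \qquad\blacksquare
$$
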